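\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\MF}{\mathrm{MF}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Mean-Field Control under Arbitrarily Correlated Transitions:\\ Universal Approximation of Multi-Agent Reinforcement Learning and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-Field Control (MFC) replaces a cooperative Multi-Agent Reinforcement Learning (MARL) problem by a model whose size does not grow with the number of agents, $N$. Its known guarantees need a common noise that acts in similar ways on many agents. We determine what remains true when the noises of the agents have an arbitrary joint law. The agents may also be all different and interact through arbitrary bounded weights. For every discount factor $\gamma$, the MFC problem built from $K\le N$ randomly chosen agents approximates the optimal centralized value with error $\cO(K^{-\alpha})$, uniformly over all correlations. The familiar exponent $\alpha=1/2$ is false in general. If an agent has $d$ state-action pairs, the best exponent is $(1+o(1))\log(1/\gamma)/\log\log d$ as $d\to\infty$, and the critical discount factor for a given exponent $a<1/2$ is $\Theta((\log d)^{-a})$. The lower bound embeds the sum-check protocol in a system whose transitions do not even depend on the mean field. Finally, we give an algorithm that learns a near-optimal policy under an unknown correlation. The numbers of noise samples, polled agents and broadcast bits that it uses are independent of $N$, and the exponent of the last is asymptotically optimal.
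\end{abstract}

\section{Introduction}

Large cooperative systems are rarely driven by independent noise. A storm delays the vehicles in some districts of a city and spares those in others. A cloud front lowers the output of a band of solar panels. Different disturbances strike different, overlapping groups of agents, and no two agents need be exposed in the same way. Cooperative multi-agent reinforcement learning (MARL) describes such systems exactly, but on a state space that is exponential in the number of agents, $N$.

Mean-field control (MFC) avoids this growth by following the distribution of the agents. When the agents are identical and move independently, the law of large numbers gives an error of order $1/\sqrt N$ under a condition on the discount factor \cite{gu}. Mondal, Aggarwal and Ukkusuri \cite{source} extended this guarantee to agents who share a global state. Their model has a part that is independent across agents and a part that is the same for all. They left open whether MFC can handle more general correlation.

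We answer this question for noises with an arbitrary joint law. The mean-field principle survives: a random panel of agents, of size independent of $N$, determines the optimal value to any given accuracy. The $1/\sqrt N$ law does not survive. Correlated noise lets a central controller exploit the states of individual agents, and the number of agents it can exploit grows by a factor of about $\log d$ per time step, where $d$ is the number of local state-action pairs. We prove that this growth can occur and that nothing faster can.

\subsection{Our Contribution}

All comparisons are with the best centralized, history-dependent policy. We assume no exchangeability, no decay of correlation, no convexity and no regularity in the identity of an agent.

\begin{enumerate}
\item For every discount factor $\gamma$, MFC on $K\le N$ random agents has error $\cO(K^{-\alpha})$, where $\alpha=\min\{\alpha_0,\log(1/\gamma)/\log(c\log 2d)\}$ and $\alpha_0$ can be taken arbitrarily close to $1/2$ (Theorem \ref{thm:upper}).
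\item The exponent is asymptotically exact as $d\to\infty$ (Theorem \ref{thm:lower}, Corollary \ref{cor:rate}). The lower bound also applies to every decentralized policy that relies on a short summary of the population, whatever that summary is.
\item The exponent $1/2$ is restored for small discount factors and for fixed horizons (Theorem \ref{thm:half}).
\item A policy with loss $\cO(\epsilon+N^{-\alpha})$ can be learned from a number of samples of the joint noise that is polynomial in $1/\epsilon$ and independent of $N$. The same holds for the numbers of agents polled and bits broadcast per step (Theorem \ref{thm:alg}). The exponent of the number of bits is asymptotically optimal (Corollary \ref{cor:bits}).
\end{enumerate}

\subsection{Related Works}

\textbf{MFC with Identical Agents:} Besides \cite{gu,source}, Motte and Pham \cite{motte} treat common noise and centralized policies at every discount factor. Their exponent depends on $\gamma$ and on the Lipschitz constant of the dynamics, because the dynamics can amplify a small error in the distribution. Our slowdown has another cause and occurs without any such amplification. For identical agents these works can give better exponents than ours. Optimal rates for exchangeable diffusions with Lipschitz costs are due to Munoz \cite{munoz}.

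\textbf{Beyond Identical Agents:} The bounds of \cite{hetero} allow several classes of agents and deteriorate as the number of classes grows. Non-uniform interaction is studied in \cite{nonuniform,hu} under structural conditions. Jackson and Lacker \cite{jackson} compare centralized and distributed control of heterogeneous diffusions with convex costs. The closest model to ours is that of Mekkaoui and Pham \cite{mekkaoui}, with non-exchangeable agents and common noise. They require the dynamics to be Lipschitz in a label in $[0,1]$, so that agents with nearby labels respond similarly to the common noise. General correlation has no such structure, and Theorem \ref{thm:lower} shows that its absence changes the rate.

\textbf{Subsampling:} Anand et al.\ subsample agents in MARL, for homogeneous agents with a global agent \cite{anand1} and for graphon interactions \cite{anand2}. For static problems on dense graphs, sampling was combined with duality in \cite{alon,jain}. The optimal sample size for Max-Cut was found recently \cite{bender,bei}.

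\textbf{Techniques:} The principle that mean-field behavior follows from a small set of gradients comes from nonlinear large deviations \cite{chatterjee,eldan}. We bound such a set one time step at a time, much as neural networks are covered one layer at a time \cite{bartlett}. Lemma \ref{lem:avg} is a randomized variant of the entropy bounds for convex hulls that rest on Maurey's method \cite{carl}, arranged as a multilevel Monte Carlo estimator \cite{giles}. The passage from one step to the infinite horizon follows the Bellman comparison of \cite{motte}. The lower bound adapts the sum-check protocol \cite{lfkn}.

\section{MARL with Correlated Transitions}

Agent $i\in\{1,\dots,N\}$ has a fixed type $\theta^i\in\Theta$, a state $x_t^i\in\X$ and an action $u_t^i\in\U$. There is also a global state $g_t\in\G$ and a shock $\omega_t\in\Omega$. All five sets are finite, but $\Theta$, $\G$ and $\Omega$ may be arbitrarily large and may depend on $N$. Put $d\triangleq|\X||\U|$. We write $\Delta(S)$ for the distributions on $S$, and
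\[
m_t^N\triangleq\frac1N\sum_{i=1}^N\delta_{(\theta^i,x_t^i)},\qquad q_t^N\triangleq\frac1N\sum_{i=1}^N\delta_{(\theta^i,x_t^i,u_t^i)}.
\]
Let $W:\Theta\times\Theta\to[0,1]$ be arbitrary. Add a symbol $\star$ with $W(\star,\cdot)\equiv1$. The \emph{field} that $q\in\Delta(\Theta\times\X\times\U)$ exerts on $\theta\in\Theta\cup\{\star\}$ is
\[
z_q(\theta)\triangleq\sum_{\theta'}W(\theta,\theta')\,q(\theta',\cdot,\cdot)\in\R_+^d .
\]
At time $t$, with $q=q_t^N$, agent $i$ earns $r(\theta^i,x_t^i,u_t^i,z_q(\theta^i),g_t)$. After the actions are chosen, $\omega_t$ is drawn from a law $\kappa$, independently of the past. Given the past and $\omega_t$, the next states are drawn independently:
\begin{equation}\label{eq:dyn}
x_{t+1}^i\sim P(\theta^i,x_t^i,u_t^i,z_q(\theta^i),g_t,\omega_t),\qquad g_{t+1}\sim P_G(z_q(\star),g_t,\omega_t).
\end{equation}
The value of a policy is the expected discounted sum of the average rewards of the agents, with discount factor $\gamma\in(0,1)$. Its supremum over all centralized, randomized, history-dependent policies is denoted by $V_N^*(\boldsymbol x_0,g_0)$.

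The conditional independence in \eqref{eq:dyn} places no restriction on the correlation of the noises. Suppose that agent $i$ is driven by a noise $w_t^i$, and that $(w_t^1,\dots,w_t^N)$ has an arbitrary joint law. Take $\theta^i=i$ and $\omega_t=(w_t^1,\dots,w_t^N)$, and let $P$ read the $i$th coordinate. If the noise vector is an observed Markov chain, store its last value in $g_t$. The model of \cite{source} is the case $|\Theta|=|\Omega|=1$, $W\equiv1$.

\section{Mean-Field Control (MFC) Framework}

In MFC, each type is represented by a continuum of agents. The state is a pair $(m,g)$ with $m\in\Delta(\Theta\times\X)$. A \emph{rule} is a map $\pi:\Theta\times\X\to\Delta(\U)$, and $m\pi$ is the resulting law of type, state and action. Define
\begin{align*}
r^{\MF}(q,g)&\triangleq\sum_{\theta,x,u}q(\theta,x,u)\,r(\theta,x,u,z_q(\theta),g),\\
P^{\MF}(q,g,\omega)(\theta,y)&\triangleq\sum_{x,u}q(\theta,x,u)\,P(\theta,x,u,z_q(\theta),g,\omega)(y).
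\end{align*}
The optimal $T$-step values are given by $Q^0=V^0=0$ and
\begin{equation}\label{eq:bellman}
Q^{T+1}(q,g)\triangleq r^{\MF}(q,g)+\gamma\,\E\,V^T(P^{\MF}(q,g,\omega),g'),\qquad V^{T+1}(m,g)\triangleq\max_\pi Q^{T+1}(m\pi,g),
\end{equation}
where $\omega\sim\kappa$ and $g'\sim P_G(z_q(\star),g,\omega)$. Their limits are $Q^\infty$ and $V^\infty$.

Types never change. Hence, if $m$ charges only $K$ types, the MFC problem started at $m$ has a population state of dimension at most $K|\X|$.

\section{Approximation Result}

We use a single assumption.

\begin{assumption}\label{ass}
The reward satisfies $|r|\le1$. For some $L\ge1$, the functions $r$, $P$ and $P_G$ are $L$-Lipschitz in their field argument $z\in\R_+^d$, with $|\cdot|_1$ as the norm on fields and on distributions.
\end{assumption}

Functions given only on the simplex can be extended through the $2$-Lipschitz retraction $z\mapsto z/\max\{1,|z|_1\}+(1-|z|_1)_+e_1$. Nothing is assumed about the dependence on $\theta$, $g$ or $\omega$. Assumption \ref{ass} is in force throughout. The letter $C$ denotes constants that depend only on $\gamma$, $L$, $d$ and the parameter $\alpha_0$ below. In particular, they do not depend on $N$, $\Theta$, $\G$, $\Omega$, $\kappa$ or $W$.

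\begin{theorem}\label{thm:upper}
For every $\alpha_0\in[1/3,1/2)$ there is $c=c(\alpha_0,L)\geq 4$ such that the following holds for all $\gamma\in(0,1)$, with
\[
\Lambda\triangleq c\log(2d),\qquad \alpha\triangleq\min\Big\{\alpha_0,\ \frac{\log(1/\gamma)}{\log\Lambda}\Big\}.
\]
(a) For all initial states, $|V_N^*(\boldsymbol x_0,g_0)-V^\infty(m_0^N,g_0)|\le CN^{-\alpha}$.

\noindent(b) If $m^K$ is the empirical distribution of $K$ independent draws from any $m\in\Delta(\Theta\times\X)$, then $\E|V^\infty(m^K,g)-V^\infty(m,g)|\le CK^{-\alpha}$ for every $g$.
\end{theorem}

The proof is in Appendix \ref{app:upper}. Taking $m=m_0^N$, we see that the MFC problem of $K$ uniformly sampled agents satisfies
\[
\E\,|V_N^*(\boldsymbol x_0,g_0)-V^\infty(m^K,g_0)|\le C(N^{-\alpha}+K^{-\alpha}).
\]
Thus a model of bounded dimension is accurate even when no two agents are alike.

We next show that the exponent cannot be $1/2$. To rule out other notions of mean field as well, we consider a broad class of policies. In a \emph{$B$-bit policy}, a coordinator who sees the entire history broadcasts $B$ bits before each decision. An agent may use these messages, its own identity and past states, the global states and shocks so far, and any shared or private randomness that is independent of the system's noise. Policies that depend on the other agents through their empirical state distribution, such as those of \cite{source}, are $B$-bit policies with $B=\lceil|\X|\log_2(N+1)\rceil$.

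\begin{theorem}\label{thm:lower}
Let $k$ be a prime and let $D,N\ge2$ be integers. Put
\[
T\triangleq\lceil\log_DN\rceil,\qquad\eta\triangleq(1-1/k)^{T+1},\qquad\beta\triangleq\frac{\log\frac{k}{\gamma(k-1)}}{\log D}.
\]
There is an $N$-agent system with $|\X|=k$, $d=k^D$, $L=1$ and $W\equiv1$, in which $P$ and $P_G$ do not depend on the field and all agents have the same reward function and marginal dynamics, such that:

\noindent(a) $V_N^*(\boldsymbol x_0,g_0)-V^\infty(m,g_0)\ge\gamma^{T+1}\eta\ge(\gamma^2/4)N^{-\beta}$ for every $m$;

\noindent(b) if $B(T+1)\log2+\log k\le N\eta^2/2$, then every $B$-bit policy loses at least $\gamma^{T+1}\eta/4$.
\end{theorem}

The proof is in Appendix \ref{app:lower}. For example, $\gamma=0.99$ and $|\X|=|\U|=101$ give $\beta<0.029$.

Correlation alone is responsible for this slow rate. In the construction, agent $i$ moves from $x$ to $x+\ip{u}{w^i}$, where $w^i$ is a uniform vector over a finite field. If the $w^i$ were independent, or all equal, one type would suffice. The error would then be $\cO(1/\sqrt N)$ for every $\gamma$. Indeed, $V^\infty$ and $Q^\infty$ are $2/(1-\gamma)$-Lipschitz for these rewards and field-free transitions, an empirical distribution on $d$ points has expected $L_1$ error at most $\sqrt{d/N}$, and the argument of Appendix \ref{app:final} applies.

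Let $\mathcal E_N(\gamma,d)$ be the supremum of the error in Theorem \ref{thm:upper}(a) over all initial states and all systems with $L=1$ and $|\X||\U|\le d$.

\begin{corollary}\label{cor:rate}
(i) Fix $\gamma$. The lower and upper limits of $-\log\mathcal E_N(\gamma,d)/\log N$ as $N\to\infty$ are both
\[
(1+o(1))\,\frac{\log(1/\gamma)}{\log\log d}\qquad\text{as }d\to\infty.
\]
(ii) Fix $a\in(0,1/2)$ and let $d\ge4$. The bound $\mathcal E_N=\cO(N^{-a})$ holds if $\gamma\le(c\log2d)^{-a}$, where $c=c(a)$. It fails if $\gamma>2\lfloor\log_2d\rfloor^{-a}$.
\end{corollary}

\begin{proof}
The upper bounds on $\mathcal E_N$ follow from Theorem \ref{thm:upper}, with $\alpha_0=\max\{a,1/3\}$ in (ii). For the lower bounds use Theorem \ref{thm:lower}(a) with $D=\lfloor\log d/\log k\rfloor$. In (ii) take $k=2$. In (i) take a prime $k$ between $\log\log d$ and $2\log\log d$, so that $k\to\infty$ and $\log D\sim\log\log d$.
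\end{proof}

\section{Improvement in a Special Case}

The construction of Theorem \ref{thm:lower} needs about $\log_DN$ steps to pay off. When such late rewards are negligible, arbitrary correlation does not affect the rate.

\begin{theorem}\label{thm:half}
There is $\gamma_0=\gamma_0(d,L)>0$ such that both bounds of Theorem \ref{thm:upper} hold with $\alpha=1/2$ whenever $\gamma\le\gamma_0$. For the problem with a fixed horizon $T$, they hold with $\alpha=1/2$ for every $\gamma$, with a constant that also depends on $T$.
\end{theorem}

The proof is in Appendix \ref{app:half}. The case $T=|\X|=1$, $|\U|=2$ contains the known $\cO(\epsilon^{-2})$ sampling bound for dense Max-Cut \cite{bender,bei}.

\section{Proof Outline}

\textbf{Step 0:} The usual proof shows that an empirical distribution is close to its mean in $L_1$. When all types are distinct, this distance can be of order one. We need a weaker distance that still controls the optimal value.

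\textbf{Step 1:} A minimax argument gives $V^T(m,g)-V^T(m',g)\le\max_h\ip{h}{m-m'}$ (Lemma \ref{lem:dual}). Each test function $h$ is generated by a single-agent dynamic program in which the field is frozen and the agent pays a price for its effect on the others. The prices may depend on the whole history of shocks, so the dimension of this family is not bounded.

\textbf{Step 2:} We measure the family by the length of a randomized description from which $h(\theta,\cdot)$ can be estimated for any type $\theta$. Maximizing over actions does not lengthen the description.

\textbf{Step 3:} Averaging over the shock does lengthen it. A plain Monte Carlo average would cost a factor $\epsilon^{-2}\log d$ per step, which gives no polynomial rate. Using many coarse descriptions and a few fine ones lowers the factor to $\cO(\log d)$, independently of $\epsilon$ (Lemma \ref{lem:avg}).

\textbf{Step 4:} The description length after $T$ steps is therefore of order $\Lambda^T$ (Lemma \ref{lem:size}). A law of large numbers holds uniformly over the test functions while $\Lambda^T$ is below the sample size $n$ (Lemmas \ref{lem:rad} and \ref{lem:sample}). Later rewards have total weight of order $n^{-\log(1/\gamma)/\log\Lambda}$.

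\textbf{Step 5:} The lower bound realizes this growth. One action can specify an affine function through $D\approx\log d$ prescribed values, and the shock evaluates it at a random point. In this way $D$ groups of agents merge into one at every step. A continuum cannot do the same, because agents of one type in different states rarely merge.

\section{Algorithm to solve MARL via MFC}

We now construct a policy for all $N$ agents. The types and the functions $r,P,P_G,W$ are known. The law $\kappa$, and hence the correlation, is unknown and can only be sampled. Let $\Lambda$ and $\alpha$ be as in Theorem \ref{thm:upper} with $\alpha_0=1/3$. For $\epsilon\in(0,1/2)$, put $\Lambda_1\triangleq(1+4L)^5\Lambda$ and
\[
\chi\triangleq\frac{\log\Lambda_1}{\log(1/\gamma)},\quad T\triangleq\Big\lceil\frac{\log(1/\epsilon)}{\log(1/\gamma)}\Big\rceil,\quad K\triangleq\lceil\Lambda_1^T\epsilon^{-8}\rceil,\quad M\triangleq\lceil\epsilon^{-3}(K+\log|\G|)\rceil.
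\]

\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Draw $M$ shocks. Let $\tilde Q^T,\tilde V^T$ be defined by \eqref{eq:bellman} with their empirical law $\tilde\kappa$ in place of $\kappa$.
\item For each $g$, form the menu $\Pi_g$ of softmax rules that Lemma \ref{lem:menu} provides for $\tilde\kappa$.
\item At each time $t$, poll $K$ agents uniformly with replacement. Let $m_t^K$ be the empirical distribution of their types and states. Broadcast the index of a rule $\pi_t\in\Pi_{g_t}$ that maximizes $\tilde Q^T(m_t^K\pi,g_t)$.
\item Each agent independently draws $u_t^i\sim\pi_t(\theta^i,x_t^i)$.
\end{enumerate}

\begin{theorem}\label{thm:alg}
The expected value of Algorithm 1 is at least $V_N^*(\boldsymbol x_0,g_0)-C(\epsilon+N^{-\alpha})$. It uses $M\le C\epsilon^{-11-\chi}+\epsilon^{-3}\log|\G|$ shock samples. In each step it polls $K\le C\epsilon^{-8-\chi}$ agents and broadcasts at most $C\epsilon^{-6-\chi}$ bits.
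\end{theorem}

The proof is in Appendix \ref{app:alg}. Step 3 evaluates an MFC problem with at most $K$ types and a common noise with at most $M$ values. The joint law of the $N$ noises, which may have exponentially many parameters, need not be estimated accurately. The theorem concerns samples, observations and communication; we make no claim about running time.

Let $B(\epsilon)$ be the least $B$ such that every system with $L=1$ and $|\X||\U|\le d$, with any number of agents, has an $\epsilon$-optimal $B$-bit policy.

\begin{corollary}\label{cor:bits}
Fix $\gamma$. The lower and upper limits of $\log B(\epsilon)/\log(1/\epsilon)$ as $\epsilon\to0$ are both $(1+o(1))\log\log d/\log(1/\gamma)$ as $d\to\infty$.
\end{corollary}

\begin{proof}
If $N^{-\alpha}\le\epsilon$, use Algorithm 1. Otherwise $N\le\epsilon^{-3-\chi}$, and the coordinator can broadcast an optimal joint action. After rescaling $\epsilon$, this gives $B(\epsilon)\le C\epsilon^{-6-\chi}$.

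For the converse, choose $k,D$ as in Corollary \ref{cor:rate}(i). Let $T$ be the largest integer with $(\gamma(1-1/k))^{T+1}>4\epsilon$, and take $N=D^T$. By Theorem \ref{thm:lower}(b),
\[
B(\epsilon)(T+1)\log2+\log k>D^T(1-1/k)^{2T+2}/2.
\]
The lower limit is thus at least $\log(D(1-1/k)^2)/\log\frac{k}{\gamma(k-1)}$.
\end{proof}

\section{Conclusions}

Mean-field control approximates cooperative MARL under every joint law of the agents' noises and at every discount factor. The price of this generality is an exponent of order $\log(1/\gamma)/\log\log d$ in place of $1/2$, and changing the summary broadcast to the agents does not avoid it. The exact exponent for a fixed $d$ remains open, as does the question of whether $\gamma_0$ in Theorem \ref{thm:half} can be taken of order $(\log d)^{-1/2}$. Our model also keeps two restrictions: the states and actions of the others affect an agent only through averages, and the global state is observed.

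\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Put $p\triangleq1/\alpha_0\in(2,3]$ and $\bar V\triangleq1/(1-\gamma)$. Constants $C_p$ depend on $p$ only. All value functions are bounded by $\bar V$. For $T\le T'\le\infty$, both $|Q^T-Q^{T'}|$ and $|V^T-V^{T'}|$ are at most $\gamma^T\bar V$. The lemmas of this section are proved in Appendix \ref{app:lemmas}.

\subsection{Continuity Lemma}

Let $\rho$ be a nonnegative measure on $\Theta$ with total mass in $[1,3]$, and let $\rho_\star\triangleq\rho+\delta_\star$. Let $\cD_\rho$ be the set of $q\in\Delta(\Theta\times\X\times\U)$ whose type marginal is at most $\rho$. The set of prices is
\[
\cF_\rho\triangleq\Big\{(\theta,x,u)\mapsto\sum_{\theta'}\rho_\star(\theta')W(\theta',\theta)\,v_{\theta'}(x,u)\ :\ v_{\theta'}\in[-1,1]^d\Big\}.
\]
Its elements are bounded by $4$, and
\begin{equation}\label{eq:price}
\max_{f\in\cF_\rho}\ip{f}{q-q'}=\sum_\theta\rho_\star(\theta)\,|z_q(\theta)-z_{q'}(\theta)|_1 .
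\end{equation}
Suppressing $g$, write
\[
r_q(\theta,x,u)\triangleq r(\theta,x,u,z_q(\theta),g),\qquad (P_{q,\omega}h)(\theta,x,u)\triangleq\sum_yP(\theta,x,u,z_q(\theta),g,\omega)(y)\,h(\theta,y),
\]
and let $\kappa_z(\omega,g')\triangleq\kappa(\omega)P_G(z,g,\omega)(g')$. Define the numbers
\[
b_0\triangleq0,\qquad\ell_T\triangleq L(\bar V+\gamma b_T),\qquad b_{T+1}\triangleq1+4\ell_T+\gamma b_T=1+4L\bar V+\gamma(1+4L)b_T.
\]
Starting from $\cH_\rho^0(g)\triangleq\{0\}$, define the test functions by
\begin{align}
\Phi_\rho^{T+1}(q,g)&\triangleq\Big\{r_q+\ell_Tf+\gamma\sum_{\omega,g'}\kappa_{z_q(\star)}(\omega,g')P_{q,\omega}h_{\omega,g'}\ :\ f\in\cF_\rho,\ h_{\omega,g'}\in\conv\cH_\rho^T(g')\Big\},\label{eq:Phi}\\
\Phi_\rho^{T+1}(g)&\triangleq\bigcup_{q\in\cD_\rho}\Phi_\rho^{T+1}(q,g),\qquad
\cH_\rho^{T+1}(g)\triangleq\big\{\max\nolimits_u\phi(\cdot,\cdot,u):\phi\in\Phi_\rho^{T+1}(g)\big\}.\nonumber
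\end{align}
By induction, these sets are compact and increase with $\rho$, and the functions of level $T$ are bounded by $b_T$. Each set $\Phi_\rho^T(q,g)$ is convex.

\begin{lemma}\label{lem:dual}
Let $T\ge1$. If the type marginals of $q,q',m,m'$ are at most $\rho$, then
\[
Q^T(q,g)-Q^T(q',g)\le\max_{\phi\in\Phi_\rho^T(q,g)}\ip{\phi}{q-q'},\qquad V^T(m,g)-V^T(m',g)\le\max_{h\in\cH_\rho^T(g)}\ip{h}{m-m'}.
\]
In particular, $Q^T(\cdot,g)$ and $V^T(\cdot,g)$ are $b_T$-Lipschitz for $|\cdot|_1$.
\end{lemma}

\subsection{Sketching Lemmas}

Let $\cC$ be a set of maps from $\Theta$ to $\R^{\X}$ or to $\R^{\X\times\U}$. An \emph{$\epsilon$-sketch of cost $B$} is a family of random maps $(\hat h)_{h\in\cC}$, defined on one probability space, with two properties:
\begin{enumerate}
\item in every realization, the set $\{\hat h:h\in\cC\}$ has at most $e^B$ elements;
\item $\E|\hat h(\theta)-h(\theta)|_\infty^2\le\epsilon^2$ for all $h\in\cC$ and $\theta\in\Theta$.
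\end{enumerate}
We say that $\cC$ has \emph{size at most $a$} if its elements are bounded by $a$ and it has an $\epsilon$-sketch of cost $(a/\epsilon)^p$ for every $\epsilon>0$. If the elements are bounded by $\epsilon$, then $\hat h=0$ is a sketch of cost zero. Size bounds pass to subsets and scale under multiplication by constants.

\begin{lemma}\label{lem:avg}
Let $\nu$ be a distribution on a finite set $S$, and let each $\cC_s$, $s\in S$, have size at most $a$. Then $\{\sum_s\nu(s)h_s:h_s\in\conv\cC_s\}$ has size at most $C_p(\log2d)^{1/p}a$.
\end{lemma}

\begin{lemma}\label{lem:size}
There is $c=c(p,L)\geq4$ such that, with $\Lambda=c\log(2d)$, the sets $\Phi_\rho^T(g)$ and $\cH_\rho^T(g)$ have size at most
\[
a_T\triangleq C\max\{1,(\gamma\Lambda^{1/p})^T\}
\]
for all $T\geq1$, $\rho$ and $g$.
\end{lemma}

\subsection{Approximation Lemmas}

\begin{lemma}\label{lem:rad}
Let $\cC$ be compact and of size at most $a$. Let $\zeta_1,\dots,\zeta_n$ be fixed points of $\Theta\times\X$ or $\Theta\times\X\times\U$, as appropriate, and let $\sigma_i$ be independent uniform signs. Then
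\[
\E\max_{h\in\cC}\Big|\frac1n\sum_i\sigma_ih(\zeta_i)\Big|\le C_p\,a\,n^{-1/p}.
\]
\end{lemma}

\begin{lemma}\label{lem:sample}
Let $\hat q$ be the empirical distribution of $n$ independent points of $\Theta\times\X\times\U$, not necessarily identically distributed, and let $q=\E\hat q$. Then
\[
\E|Q^T(\hat q,g)-Q^T(q,g)|\le Ca_Tn^{-1/p},\qquad\E|Q^\infty(\hat q,g)-Q^\infty(q,g)|\le\epsilon_n\triangleq Cn^{-\alpha}.
\]
The same bounds hold for $V^T$ and $V^\infty$ with points of $\Theta\times\X$.
\end{lemma}

\subsection{Proof of the Theorem}\label{app:final}

Part (b) is a case of Lemma \ref{lem:sample}. For (a), fix any policy and let $V_N$ be its value. The average reward at time $t$ is exactly $r^{\MF}(q_t^N,g_t)$. Condition on the history, the actions at time $t$, and $(\omega_t,g_{t+1})$. Then $m_{t+1}^N$ is the empirical distribution of $N$ independent points, and its mean is $P^{\MF}(q_t^N,g_t,\omega_t)$. Lemma \ref{lem:sample} and \eqref{eq:bellman} give
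\[
\big|\E[r^{\MF}(q_t^N,g_t)+\gamma V^\infty(m_{t+1}^N,g_{t+1})-Q^\infty(q_t^N,g_t)]\big|\le\epsilon_N.
\]
Multiplying by $\gamma^t$ and summing, we obtain
\begin{equation}\label{eq:tele}
\Big|V_N-V^\infty(m_0^N,g_0)+\sum_{t\ge0}\gamma^t\,\E\big[V^\infty(m_t^N,g_t)-Q^\infty(q_t^N,g_t)\big]\Big|\le\bar V\epsilon_N .
\end{equation}
Every term of the series is nonnegative, so $V_N^*\le V^\infty(m_0^N,g_0)+\bar V\epsilon_N$.

Conversely, let the agents draw their actions independently from a rule that is optimal at $(m_t^N,g_t)$. By Lemma \ref{lem:sample}, every expectation in \eqref{eq:tele} is then at most $\epsilon_N$. Hence $V_N^*\ge V^\infty(m_0^N,g_0)-2\bar V\epsilon_N$. \qed

\section{Proofs of Lemmas \ref{lem:dual}--\ref{lem:sample}}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:dual}}

The Lipschitz bounds follow from the two inequalities by taking $\rho$ to be the sum of the two type marginals. The inequality for $V^0$ is trivial. Assume the inequality for $V^T$, for all $\rho$.

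Let $Z$ be the quantity in \eqref{eq:price}. In the formula for $Q^{T+1}(q',g)$, replace the field $z_{q'}$ by $z_q$ in $r$, in $P$ and in $P_G$. These replacements change the value by at most $LZ$, $\gamma b_TLZ$ and $\gamma\bar VLZ$, whose sum is $\ell_TZ$. Write $q'P_{q,\omega}$ for the next distribution obtained from $q'$ under the field $z_q$. Then
\[
Q^{T+1}(q,g)-Q^{T+1}(q',g)\le\ip{r_q}{q-q'}+\ell_TZ+\gamma\sum_{\omega,g'}\kappa_{z_q(\star)}(\omega,g')\big[V^T(qP_{q,\omega},g')-V^T(q'P_{q,\omega},g')\big].
\]
Transitions preserve type marginals. So each bracket is at most $\ip{P_{q,\omega}h_{\omega,g'}}{q-q'}$ for some $h_{\omega,g'}\in\cH_\rho^T(g')$. With \eqref{eq:price}, this proves the inequality for $Q^{T+1}$.

Now let $q=m\pi$ attain $V^{T+1}(m,g)$. The set $\Phi=\Phi_\rho^{T+1}(q,g)$ and the set of rules are convex and compact, and $\ip{\phi}{q-m'\pi'}$ is affine in each of $\phi$ and $\pi'$. The minimax theorem gives
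\[
V^{T+1}(m,g)-V^{T+1}(m',g)\le\min_{\pi'}\max_{\phi\in\Phi}\ip{\phi}{q-m'\pi'}=\max_{\phi\in\Phi}\big[\ip{\phi}{q}-\ip{\max\nolimits_u\phi}{m'}\big].
\]
Since $\ip{\phi}{q}\le\ip{\max_u\phi}{m}$, the induction is complete. \qed

\subsection{Proof of Lemma \ref{lem:avg}}

We use Nemirovski's inequality \cite{duembgen}: there is an absolute constant $C_0$ such that independent random vectors $Y_i$ of dimension at most $d$ satisfy
\begin{equation}\label{eq:nem}
\E\Big|\sum_i(Y_i-\E Y_i)\Big|_\infty^2\le C_0\log(2d)\sum_i\E|Y_i|_\infty^2 .
\end{equation}
Scale so that $a=1$. It suffices to treat $\epsilon<1$. Choose $J$ with $\epsilon/4<2^{-J}\le\epsilon/2$. For each $s$ and $j\geq 0$, fix a $2^{-j}$-sketch $h\mapsto\hat h^{(j)}$ of $\cC_s$ of cost $2^{jp}$, with $\hat h^{(0)}=0$. For each element $f$ of the averaged set, fix a representation $f=\sum_s\nu(s)h_s$, and write each $h_s$ as a finite convex combination of elements of $\cC_s$.

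A \emph{sample of level $j$} is produced as follows. Draw $s\sim\nu$, realizations of the sketches of $\cC_s$ at levels $j$ and $j-1$, and an independent uniform variable. None of these depends on $f$. Use the uniform variable to select $h\in\cC_s$ according to the convex weights of $h_s$, and output $Y=\hat h^{(j)}-\hat h^{(j-1)}$. Then $\E|Y(\theta)|_\infty^2\le9\cdot4^{-j}$. In each realization, $Y$ takes at most $\exp(2\cdot2^{jp})$ values as $f$ varies.

Put $\vartheta\triangleq2^{1+p/2}$, so that $4<\vartheta<2^p$. Let $n_j\triangleq\lceil A\log(2d)\,\vartheta^{J-j}\rceil$, with $A\ge2$ to be chosen. Define $\hat f$ as the sum, over $j=1,\dots,J$, of the average of $n_j$ samples of level $j$, all samples being independent. The expectations telescope to $\E\hat h^{(J)}$, and $\E h=f$. Hence $|\E\hat f(\theta)-f(\theta)|_\infty\le2^{-J}$. By \eqref{eq:nem},
\[
\E|\hat f(\theta)-\E\hat f(\theta)|_\infty^2\le C_0\log(2d)\sum_{j=1}^J\frac{9\cdot4^{-j}}{n_j}\le\frac{9C_0}{A}\,4^{-J}\sum_{j=1}^J(4/\vartheta)^{J-j}\le4^{-J}
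\]
for a large enough $A=A(p)$. Thus $\hat f$ is an $\epsilon$-sketch. Its cost is at most
\[
\sum_{j=1}^J2n_j2^{jp}\le4A\log(2d)\,2^{Jp}\sum_{j=1}^J(\vartheta/2^p)^{J-j}\le C_p\log(2d)\,\epsilon^{-p}.
\]
\qed

\subsection{Proof of Lemma \ref{lem:size}}

When several sketches are combined, their costs add. We use this together with $s^p+t^p\le(s+t)^p$.

\emph{Fields and prices.} For a fixed $w:\Theta\to[0,1]$, the set $\{\theta\mapsto w(\theta)v:v\in[-1,1]^d\}$ has size at most $2d$. Indeed, for $\epsilon<1$, rounding $v$ to a grid gives an $\epsilon$-sketch of cost $d\log(2/\epsilon)$. Both $\cF_\rho$ and $\mathcal Z_\rho\triangleq\{z_q|_\Theta:q\in\cD_\rho\}$ lie in an average of such sets multiplied by at most $4$. For $\mathcal Z_\rho$, use $v_{\theta'}=q(\theta',\cdot,\cdot)/\rho(\theta')$ on the support of $\rho$. By Lemma \ref{lem:avg}, both sets have size at most $C$.

Taking positive parts, we may assume that sketches $\hat z_q$ of fields have values in $\R_+^d$. Substituting them in $r$ shows that $\{r_q:q\in\cD_\rho\}$ has size at most $C$.

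\emph{One shock.} Suppose that every $\cH_\rho^T(g')$ has size at most $s_T$, where $s_0=0$. Let
\[
\cC_{\omega,g'}\triangleq\{P_{q,\omega}h:q\in\cD_\rho,\ h\in\cH_\rho^T(g')\}.
\]
Replace $h$ and $z_q$ by sketches. The resulting error at $\theta$ is at most
\[
|\hat h(\theta)-h(\theta)|_\infty+Ldb_T|\hat z_q(\theta)-z_q(\theta)|_\infty.
\]
Allowing $\epsilon/2$ for each term shows that $\cC_{\omega,g'}$ has size at most $2s_T+Cb_T$.

\emph{The average.} For $z\in\Delta(\X\times\U)$, let $\mathcal A_z$ be the $\kappa_z$-average of the sets $\conv\cC_{\omega,g'}$. By Lemma \ref{lem:avg}, its size is at most $C_p(\log2d)^{1/p}(2s_T+Cb_T)$. The sum in \eqref{eq:Phi} belongs to $\mathcal A\triangleq\bigcup_z\mathcal A_z$, whose elements are bounded by $b_T$.

To sketch $\mathcal A$ at accuracy $\epsilon<b_T$, move $z$ to a $\delta$-net of the simplex for $|\cdot|_1$, where $\delta=\epsilon/(2Lb_T)$. This changes the average by at most $\epsilon/2$. Then apply an $\epsilon/2$-sketch for the net point. The net can be chosen with at most $(1+2/\delta)^d$ points, which adds a cost of at most $2d/\delta\le(4dLb_T/\epsilon)^p$. So $\mathcal A$ has size at most $C_p(\log2d)^{1/p}s_T+Cb_T$.

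\emph{The recursion.} Sketch each of the three terms of \eqref{eq:Phi} with accuracy $\epsilon/3$, and recall that $\ell_T=L\bar V+\gamma Lb_T$. It follows that $\Phi_\rho^{T+1}(g)$ has size at most
\[
s_{T+1}\triangleq C_1+\gamma C_p(\log2d)^{1/p}s_T+\gamma C_1b_T,
\]
where $C_1$ depends only on $\gamma,L,d,p$. The maximum over $u$ is nonexpansive for $|\cdot|_\infty$, so $\cH_\rho^{T+1}(g)$ satisfies the same bound.

Put $e_T\triangleq s_T+C_1b_T$. The recursion for $b_T$ gives
\[
e_{T+1}\le C+\gamma\max\{C_p(\log2d)^{1/p},\,2+4L\}\,e_T\le C+\tfrac12\gamma\Lambda^{1/p}e_T
\]
if $c=c(p,L)$ is large enough. Since $e_0=0$, we get $s_T\le e_T\le2C\max\{1,(\gamma\Lambda^{1/p})^T\}$. \qed

\subsection{Proof of Lemma \ref{lem:rad}}

Scale so that $a=1$, and let $h=h_\sigma$ attain the maximum. Take $2^{-j}$-sketches $\hat h^{(j)}$ whose randomness is independent of $\sigma$, with $\hat h^{(0)}=0$. Put $Y_j\triangleq\hat h^{(j)}-\hat h^{(j-1)}$. Conditioning on $\sigma$ shows that $\E\sum_iY_j(\zeta_i)^2\le9n4^{-j}$.

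Now condition on the randomness of the sketches. Then $\pm Y_j$ ranges over a fixed set of at most $2\exp(2\cdot2^{jp})$ maps. For every fixed $y\in\R^n$ and $s>0$ we have $\E\exp(s\sum_i\sigma_iy_i-s^2|y|_2^2/2)\le1$. Summing over the set and using Jensen's inequality,
\[
\E\Big[s\Big|\sum_i\sigma_iY_j(\zeta_i)\Big|-\frac{s^2}2\sum_iY_j(\zeta_i)^2\Big]\le3\cdot2^{jp}.
\]
Optimizing over $s$ gives $\E|\frac1n\sum_i\sigma_iY_j(\zeta_i)|\le8\cdot2^{j(p/2-1)}n^{-1/2}$. The sum of these bounds over $j\le J\triangleq\lfloor\log_2n^{1/p}\rfloor$ is at most $C_pn^{-1/p}$. The remainder $h-\hat h^{(J)}$ contributes at most $2^{-J}\le2n^{-1/p}$. \qed

\subsection{Proof of Lemma \ref{lem:sample}}

Let $\zeta_i$ be the sampled points, and let $\zeta_i'$ be independent copies with empirical distribution $\hat q'$. Let $\lambda,\hat\lambda,\hat\lambda'$ be the type marginals of $q,\hat q,\hat q'$, and put $\rho\triangleq\lambda+\hat\lambda+\hat\lambda'$. By Lemma \ref{lem:dual}, Jensen's inequality for $q=\E\hat q'$, and monotonicity in $\rho$,
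\[
\E|Q^T(\hat q,g)-Q^T(q,g)|\le\E\max_{\phi\in\Phi^T_{\lambda+\hat\lambda}(g)}|\ip{\phi}{\hat q-q}|\le\E\max_{\phi\in\Phi_\rho^T(g)}\Big|\frac1n\sum_i\big(\phi(\zeta_i)-\phi(\zeta_i')\big)\Big|.
\]
Exchanging $\zeta_i$ and $\zeta_i'$ changes neither the joint law nor $\rho$. We may therefore insert independent signs in the last sum. Conditioning on the points and applying Lemmas \ref{lem:size} and \ref{lem:rad} gives the first bound.

For the second, take $T=\lfloor\log n/\log\Lambda\rfloor$. Then $a_Tn^{-1/p}\le C\max\{n^{-1/p},\gamma^T\}$, and truncation at time $T$ costs at most $2\gamma^T\bar V$. Finally, $\gamma^T\le\gamma^{-1}n^{-\log(1/\gamma)/\log\Lambda}$. The proof for $V$ is identical, with $\cH$ in place of $\Phi$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{The System}

Let $\X=\mathbb F_k$ and $\U=\Omega=\mathbb F_k^{D-1}$, and let $\kappa$ be uniform. Let $v_0=0$, and let $v_1,\dots,v_{D-1}$ be the standard basis of $\mathbb F_k^{D-1}$. The types of the agents are $N$ distinct words $\theta^i=(\theta_1^i,\dots,\theta_T^i)\in\{0,\dots,D-1\}^T$. The global state is the clock $g_t=\min\{t,T+2\}$.

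All agents start at $0$, and the states $x_1^i$ are independent and uniform. For $t=1,\dots,T$,
\[
x_{t+1}^i=x_t^i+\ip{u_t^i}{w_t^i},\qquad w_t^i\triangleq\omega_t-v_{\theta_t^i}.
\]
Afterwards the states stay fixed. For each agent the noises $w_t^i$ are independent and uniform, so all agents have the same marginal dynamics.

A reward is paid only at time $T+1$. It is $\min\{1,\sum_uz(x,u)\}$, the fraction of the population in the agent's own state $x$. Assumption \ref{ass} holds with $L=1$. If $\mu$ is the state distribution at time $T+1$, the average reward is $\sum_y\mu(y)^2$.

\subsection{A Central Controller Gathers All Agents}

The controller maintains the following property for $t=1,\dots,T+1$: agents with the same suffix $(\theta_t,\dots,\theta_T)$ are in the same state at time $t$. It holds for $t=1$ because the words are distinct.

Suppose that it holds at time $t\le T$, and consider the agents with a given suffix $(\theta_{t+1},\dots,\theta_T)$. Those with $\theta_t=j$ share a state $y_j$; put $y_j=0$ if there are none. All of these agents play $u=(y_1-y_0,\dots,y_{D-1}-y_0)$. An agent with $\theta_t=j$ then moves to
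\[
y_j+\ip{u}{\omega_t}-\ip{u}{v_j}=y_0+\ip{u}{\omega_t},
\]
which does not depend on $j$. At time $T+1$ all agents are together. Hence $V_N^*=\gamma^{T+1}$.

\subsection{Two Copies of One Type Stay Apart}\label{app:apart}

Consider two particles of the same type, driven by the same shocks, with independent uniform states at time $1$. Their actions are arbitrary, except that they are chosen before the current shock is drawn. Suppose that they are in states $x\ne x'$ and play $u,u'$. Their next difference is $x-x'+\ip{u-u'}{w}$, where $w$ is uniform. This is nonzero if $u=u'$, and uniform otherwise. The particles are apart at time $1$ with probability $1-1/k$, so they are apart at time $T+1$ with probability at least $(1-1/k)^{T+1}=\eta$.

\subsection{Proof of the Theorem}

(a) Follow an optimal MFC policy from $(m,g_0)$. Its rules are functions of the past shocks. Let two particles of type $\theta$ follow these rules with independent private randomness. Given the shocks, their final states are independent with law $m_{T+1}(\cdot\mid\theta)$. By Appendix \ref{app:apart},
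\[
\E\sum_ym_{T+1}(y\mid\theta)^2\le1-\eta.
\]
The distribution $\mu$ is a mixture of these laws with fixed weights. By convexity, $\E\sum_y\mu(y)^2\le1-\eta$, so the gap is at least $\gamma^{T+1}\eta$. Since $T+1\le\log_DN+2$ and $1-1/k\ge1/2$, this is at least $(\gamma^2/4)N^{-\beta}$.

(b) Let $R$ collect the shocks and all randomness of the policy. It is independent of $\boldsymbol x_1$. Let $\mathsf m$ be the messages sent at times $0,\dots,T$. The final state of agent $i$ has the form $f_i(x_1^i,\mathsf m,R)$, where $f_i$ runs the agent's policy with the given messages. Let $Y$ be a most populated final state, and let $\tilde x^i$ be new independent uniform states. Define
\[
A\triangleq\frac1N\sum_i\mathbb P\big(f_i(x_1^i,\mathsf m,R)=Y\big),\qquad\tilde A\triangleq\frac1N\sum_i\mathbb P\big(f_i(\tilde x^i,\mathsf m,R)=Y\big).
\]
The expected final reward is at most $A$, because $\sum_y\mu(y)^2\le\mu(Y)$.

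Agent $i$, and its copy that starts from $\tilde x^i$ and receives the same messages, form a pair as in Appendix \ref{app:apart}. When they are apart, at most one of them is at $Y$. Thus $A+\tilde A\le2-\eta$.

Next fix $R$ and one of the at most $k2^{B(T+1)}$ possible values $(\mathsf m',y)$ of $(\mathsf m,Y)$. The fraction of agents with $f_i(x_1^i,\mathsf m',R)=y$ is an average of $N$ independent indicators. Call its mean $F(\mathsf m',y,R)$, and note that $\tilde A=\E F(\mathsf m,Y,R)$. Hoeffding's bound on the expected maximum of these deviations gives
\[
A-\tilde A\le\sqrt{\frac{B(T+1)\log2+\log k}{2N}}\le\frac\eta2 .
\]
Adding the two inequalities yields $A\le1-\eta/4$. \qed

\section{Proof of Theorem \ref{thm:half}}\label{app:half}

We replace sizes by Gaussian widths, and use the Sudakov--Fernique inequality, Gaussian concentration and Dudley's inequality \cite[Chapters 5, 7, 8]{vershynin}. Constants $C'$ depend only on $d$ and $L$. Fix types $\theta_1,\dots,\theta_n$ and independent standard Gaussian vectors $\xi_i$. Put
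\[
S(\cC)\triangleq n^{-1/2}\sup_{h\in\cC}\sum_i\ip{\xi_i}{h(\theta_i)},\qquad\mathsf G(\cC)\triangleq\E S(\cC).
\]
The width $\mathsf G$ is additive over sums of sets and is unchanged by convex hulls. Suppose that maps $\psi_\theta(\cdot,\cdot)$ have Euclidean Lipschitz constants $l$ and $l'$ in their two arguments. By Sudakov--Fernique,
\begin{equation}\label{eq:sf}
\mathsf G\big(\{\theta\mapsto\psi_\theta(h(\theta),h'(\theta)):h\in\cC,\ h'\in\cC'\}\big)\le\sqrt2\,\big(l\,\mathsf G(\cC)+l'\,\mathsf G(\cC')\big).
\end{equation}

We follow the proof of Lemma \ref{lem:size}. Each set $\{w(\cdot)v:v\in[-1,1]^d\}$ has width at most $d$. Hence $\cF_\rho$, $\mathcal Z_\rho$ and $\{r_q\}$ have width at most $C'$. Let $\mathsf G_T\triangleq\max_g\mathsf G(\Phi_\rho^T(g))$, with $\mathsf G_0=0$, and put $E_T\triangleq\mathsf G_T+b_T$. By \eqref{eq:sf}, $0\le\mathsf G(\cC_{\omega,g'})\le C'E_T$. The variable $S(\cC_{\omega,g'})$ is a $\sqrt d\,b_T$-Lipschitz function of the Gaussian vectors. Its sub-Gaussian norm $\|\cdot\|_{\psi_2}$ is therefore at most $C'E_T$.

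We have $S(\mathcal A_z)=\sum_{\omega,g'}\kappa_z(\omega,g')S(\cC_{\omega,g'})$ and $|\kappa_z-\kappa_{z'}|_1\le L|z-z'|_1$. The triangle inequality gives
\[
\|S(\mathcal A_z)\|_{\psi_2}\le C'E_T,\qquad\|S(\mathcal A_z)-S(\mathcal A_{z'})\|_{\psi_2}\le C'E_T|z-z'|_1 .
\]
Dudley's inequality on the simplex now yields $\mathsf G(\mathcal A)=\E\sup_zS(\mathcal A_z)\le C'E_T$. By \eqref{eq:Phi} and the recursion for $b_T$,
\[
E_{T+1}\le C'\bar V+\gamma C'E_T .
\]
So $E_T$ is bounded independently of $n$, $\rho$ and the chosen types. If $\gamma\le\gamma_0\triangleq1/(2C')$, the bound is also uniform in $T$.

Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian ones. Hence, for $\Phi_\rho^T(g)$ and $\cH_\rho^T(g)$, the expectation in Lemma \ref{lem:rad} is at most $C'E_T/\sqrt n$, where the term $b_T$ accounts for the absolute value. The symmetrization in Lemma \ref{lem:sample} then bounds the sampling errors of $Q^T$ and $V^T$ by $C'E_T/\sqrt n$. For $\gamma\le\gamma_0$, let $T\to\infty$ and repeat Appendix \ref{app:final}. For a fixed horizon, repeat it with $V^{T-t}$ and $Q^{T-t}$ at time $t$. \qed

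\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}

Here $p=3$, and $\lambda$ is the empirical distribution of the $N$ types. All previous lemmas hold for $\tilde\kappa$ with the same constants. Since $b_T\le C(1+4L)^T$ and $a_T^3\le C\Lambda^T$,
\begin{equation}\label{eq:par}
a_T^3b_T^5\le C\Lambda_1^T\le C\epsilon^{-\chi},\qquad a_TK^{-1/3}\le C\epsilon,\qquad\gamma^T\le\epsilon .
\end{equation}

\subsection{A Short Menu of Rules}

\begin{lemma}\label{lem:menu}
For every shock law and every $g$, there is a set $\Pi_g$ of rules with $\log|\Pi_g|\le Ca_T^3b_T^3\epsilon^{-6}$ such that
\[
\max_{\pi\in\Pi_g}Q^T(m\pi,g)\ge V^T(m,g)-C\epsilon
\]
for all $m$ with type marginal $\lambda$.
\end{lemma}

\begin{proof}
Let $\pi_\phi(\theta,x)(u)\propto\exp(\phi(\theta,x,u)/\epsilon)$ and $\|\phi\|\triangleq\sum_\theta\lambda(\theta)|\phi(\theta)|_\infty$. Put $\delta\triangleq\epsilon^2/b_T$. Take a maximal subset of $\Phi_\lambda^T(g)$ whose pairwise distances exceed $\delta$, and let $\Pi_g$ consist of the corresponding rules $\pi_\phi$.

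Apply a $\delta/4$-sketch. By Markov's inequality, each element of the subset is within $\delta/2$ of its sketch with probability at least $1/2$. In some realization this happens for at least half of the elements, and their sketches are distinct. Hence $|\Pi_g|\le2\exp((4a_T/\delta)^3)$.

Let $q$ attain $V^T(m,g)$, and let $\phi^*$ maximize
\[
\phi\mapsto\ip{\phi}{q}-\epsilon\sum_{\theta,x}m(\theta,x)\log\sum_ue^{\phi(\theta,x,u)/\epsilon}
\]
over the convex set $\Phi_\lambda^T(q,g)$. The gradient of this function is $q-m\pi_\phi$. So $\ip{\phi-\phi^*}{q-m\pi_{\phi^*}}\le0$ for every $\phi$ in that set. By Lemma \ref{lem:dual},
\[
Q^T(q,g)-Q^T(m\pi_{\phi^*},g)\le\ip{\phi^*}{q-m\pi_{\phi^*}}\le\epsilon\log|\U|,
\]
since a softmax average is within $\epsilon\log|\U|$ of the maximum. Finally, $|m\pi_\phi-m\pi_{\phi^*}|_1\le2\|\phi-\phi^*\|/\epsilon$. Replacing $\phi^*$ by a nearest element of the subset therefore loses at most $2b_T\delta/\epsilon=2\epsilon$.
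\end{proof}

\subsection{Proof of the Theorem}

The resource bounds follow from \eqref{eq:par} and Lemma \ref{lem:menu}. We bound the loss in three steps.

\emph{Learning on $K$ types.} Fix a set $I$ of at most $K$ types. Let $\mathsf e_t(I)$ be the supremum of $|\tilde Q^t(q,g)-Q^t(q,g)|$ over all $g$ and all $q$ whose types lie in $I$. Put
\[
G_t(q,g,\omega)\triangleq\sum_{g'}P_G(z_q(\star),g,\omega)(g')\,V^t(P^{\MF}(q,g,\omega),g').
\]
Types are preserved, so \eqref{eq:bellman} gives
\[
\mathsf e_{t+1}(I)\le\gamma\,\mathsf e_t(I)+\sup_{q,g}\big|\ip{G_t(q,g,\cdot)}{\tilde\kappa-\kappa}\big|.
\]
For $t<T$, the function $G_t$ is deterministic and bounded by $\bar V$. It is Lipschitz in $q$ with constant $l\triangleq(1+L)b_T+L\bar V$. The relevant $q$ form a simplex of dimension less than $Kd$, which has an $\epsilon/l$-net of log-cardinality at most $Kd\log(1+2l/\epsilon)\le CK/\epsilon$. By Hoeffding's bound, the expected supremum is at most
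\[
2\epsilon+C\sqrt{(K/\epsilon+\log|\G|)/M}\le C\epsilon.
\]
Hence $\E\,\mathsf e_T(I)\le C\epsilon$.

\emph{Learning on all types.} Let $\mathsf e$ be the supremum of $|\tilde Q^T(q,g)-Q^T(q,g)|$ over all $g$ and all $q$ with type marginal $\lambda$. Fix $\tilde\kappa$ and such a pair $(q,g)$, and draw $K$ independent points from $q$. The law of their set of types $I$ does not depend on $q$. Lemma \ref{lem:sample}, applied to both models, and \eqref{eq:par} give
\[
|\tilde Q^T(q,g)-Q^T(q,g)|\le C\epsilon+\E_I\,\mathsf e_T(I).
\]
The right side does not depend on $(q,g)$. Taking the supremum and then the expectation over $\tilde\kappa$, we get $\E\,\mathsf e\le C\epsilon$.

\emph{Polling.} Condition on $\tilde\kappa$ and on the history up to time $t$. Write $m=m_t^N$ and $g=g_t$, and fix $\pi\in\Pi_g$. Give each of the $K$ polled points an independent action drawn from $\pi$. The resulting empirical distribution has mean $m\pi$, and its conditional mean given the poll is $m_t^K\pi$. Two applications of Lemma \ref{lem:sample} yield
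\[
|\E\tilde Q^T(m_t^K\pi,g)-\tilde Q^T(m\pi,g)|\le C\epsilon.
\]
Changing one polled agent changes $\tilde Q^T(m_t^K\pi,g)$ by at most $2b_T/K$. The bounded differences inequality and \eqref{eq:par} therefore give
\[
\E\max_{\pi\in\Pi_g}|\tilde Q^T(m_t^K\pi,g)-\tilde Q^T(m\pi,g)|\le C\epsilon+b_T\sqrt{2\log(2|\Pi_g|)/K}\le C\epsilon .
\]
By Lemma \ref{lem:menu}, the broadcast rule satisfies $\E\tilde Q^T(m\pi_t,g)\ge\tilde V^T(m,g)-C\epsilon$.

Passing to the true model costs at most $2\mathsf e$, and passing to the infinite horizon costs at most $2\gamma^T\bar V$. Drawing the $N$ actions costs at most $\epsilon_N$, by Lemma \ref{lem:sample}. Every expectation in \eqref{eq:tele} is thus at most $C\epsilon+\epsilon_N$. Inequality \eqref{eq:tele} and Theorem \ref{thm:upper}(a) complete the proof. \qed

\end{document}
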